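# EXACT HORIZON CONSTANTS AND MINIMAX GRADIENT ESTIMATION IN ON-POLICY DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy distillation (OPD) estimates a reverse-KL gradient from student rollouts of length $T$. The worst-case variance is known to be $\Theta(T^2)$ for the token-local rule and $\Theta(T^3)$ for full-return and reward-to-go (RTG), with upper and lower constants that can be arbitrarily far apart. We strengthen this theorem in three ways. First, on the same binary class, we determine the worst-case variance of every linear credit rule up to absolute constants. Second, for feedback bounded by $R$ and conditional score energy bounded by $\sigma^2$, we identify the leading constants. With $\kappa=R\tanh(R/2)$, full-return has worst-case variance $(1+o(1))\kappa^2\sigma^2T^3$. RTG has a universal fraction $\rho\in(1/3,\,e/2-1]$ of this. Third, we prove that the cubic rate holds for all estimators. With $n=e^{o(T)}$ adaptive teacher calls, the minimax squared error is $(1+o(1))\kappa^2\sigma^2T^3/[9(1+\sqrt n)^2]$, and an explicit time-only baseline with shrinkage attains it. On the binary class, learning a prefix control with quadratic variance requires $2^{T-O(\sqrt T)}$ calls.

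## 1 INTRODUCTION

In on-policy distillation, a student generates a sequence and a fixed teacher scores each token. An update combines the student–teacher log-ratios, called feedback, with the gradients of the student's log-probabilities, called scores. A credit rule specifies the weight of each feedback–score product.

Anonymous (2026, Theorem 4) proves that the token-local, full-return and RTG rules have worst-case variances $\Theta(T^2)$, $\Theta(T^3)$ and $\Theta(T^3)$. That theorem fixes the feedback bound $R$. As $R\to0$, its cubic upper constants have order $R^2$ and its lower constants have order $R^4$, so it does not determine the variance for a student near its teacher. It also concerns only three estimators. The same paper shows that an oracle prefix control removes all variance in the scalar binary case, which leaves open whether a better procedure could avoid cubic growth.

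Our starting point is that an OPD teacher controls the cubic term through one number per prefix, the local KL divergence. Normalization confines this number to $[0,\kappa]$, where $\kappa=R\tanh(R/2)$. An estimator can subtract the midpoint of this interval. A teacher can choose between its endpoints independently on exponentially many subtrees, and each call reveals only one choice. The resulting upper and lower bounds have the same leading constant.

**Contributions.**

- **Every credit rule.** One formula gives the worst-case variance of a credit matrix on the bounded binary class, up to absolute constants (Theorem 4).
- **Exact horizon constants.** We identify the leading coefficients of the three standard rules under a conditional score energy bound (Theorem 5).
- **Every estimator.** We find the asymptotically exact minimax risk, allowing bias, off-policy queries, adaptivity and full-vocabulary feedback (Theorem 6). On the binary class we find its order for every budget $n\le2^{T-2}$ (Theorem 7).
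- **Limits of prefix controls.** With four symbols, oracle prefix controls have the same worst-case constant as the midpoint baseline. With two symbols, we determine the cost of learning a control (Corollaries 8 and 9).

Table 1: Worst-case one-rollout variance divided by $\sigma^2$, to leading order, for the class in Definition 1. The constant $\nu_R\le R$ is given in (3).

| Estimator | Upper bound in Anonymous (2026, Proposition 2) | Exact asymptotics |
|---|---|---|
| Token-local | $R^2T^2$ | $\nu_R^2T^2$ |
| Full-return | $R^2T^3$ | $\kappa^2T^3$ |
| RTG | $R^2T^3/2$ | $\rho\kappa^2T^3$, with $1/3<\rho<0.36$ |
| Best unbiased sequence estimator | not studied | $\kappa^2T^3/9$ |

## 2 Background and Motivation

**Known variance bounds.** Fu et al. (2026) give upper bounds $O(T^2)$ and $O(T^4)$ for token-level and sequence-level OPD. Anonymous (2026), the closest work, obtains the sharp powers using score orthogonality, as in Yuan et al. (2022). We reuse three of its devices: the separation of feedback into local KL and centered noise, binary exponential-tilt teachers, and a persistent first sign that turns a mean into variance. Liu et al. (2026) bound the variance of a discounted return at one position, which is a different statistic from the full update.

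**Variance reduction.** Constant baselines are classical (Williams, 1992; Weaver & Tao, 2001), and Keane & Gao (2022) derive optimal history-dependent ones. For KL objectives, Amini et al. (2025) sum over the next token and Oh et al. (2026) subtract the local KL. Our lower bounds apply to all of these methods.

**Statistical lower bounds.** Huang & Jiang (2020) and Kallus & Uehara (2020) derive efficiency bounds for policy gradients. Those bounds measure transition and reward noise, and they vanish in a deterministic environment such as OPD. Cesani et al. (2026) bound the sample complexity of policy optimization. Unobserved prefixes give a lower bound on the KL risk of a distilled policy in arXiv:2612.33415. Our argument combines the least favorable binomial prior and shrinkage rule of Hodges & Lehmann (1950) with a discrete version of the parabolic Azéma martingale (Émery, 1989).

**The remaining question.** How much of the cubic variance is caused by the credit rule, and how much must every procedure incur when it knows the teacher only through queries? An answer needs leading constants for the standard rules and a lower bound for all procedures.

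## 3 Setting

The student $\pi_\theta$, with $\theta\in\mathbb R^d$, and the teacher $q$ are autoregressive laws with full support on a finite vocabulary. Tokens $Y_1,\dots,Y_T$ are drawn from $\pi_{\theta_0}$ and generate the filtration $(\mathcal F_t)$. With $H_t=(Y_1,\dots,Y_{t-1})$, put

$$r_t=\log\frac{\pi_{\theta_0}(Y_t\mid H_t)}{q(Y_t\mid H_t)},\qquad s_t=\nabla_\theta\log\pi_\theta(Y_t\mid H_t)\big|_{\theta_0},\qquad M_u=\sum_{t\le u}s_t .$$

Scores satisfy $\mathbb E[s_t\mid\mathcal F_{t-1}]=0$. Conversely, any conditionally centered function $s(h,y)$ is the score at $\theta_0=0$ of the family $\pi_\theta(y\mid h)\propto\pi_0(y\mid h)e^{\langle\theta,s(h,y)\rangle}$. We therefore specify a student by its law and scores at $\theta_0$.

A deterministic matrix $A\in\mathbb R^{T\times T}$ defines the credit rule $G_A=\sum_{t,u}A_{tu}r_us_t$. The standard examples are

$$g_{\rm tok}=\sum_u r_us_u,\qquad g_{\rm full}=\Big(\sum_u r_u\Big)M_T,\qquad g_{\rm rtg}=\sum_u r_uM_u. \tag{1}$$

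Let $m_u=\mathbb E[r_u\mid\mathcal F_{u-1}]$ be the local KL, and set $\eta_u=r_u-m_u$ and $\mu_u=\mathbb E[r_us_u\mid\mathcal F_{u-1}]$. The sequence reverse KL $J_{\rm seq}$ and its frozen-prefix version $J_{\rm tok}$ have gradients

$$\nabla J_{\rm seq}=\sum_u\mathbb E[m_uM_{u-1}+\mu_u]=\mathbb Eg_{\rm rtg}=\mathbb Eg_{\rm full},\qquad \nabla J_{\rm tok}=\sum_u\mathbb E\mu_u=\mathbb Eg_{\rm tok}. \tag{2}$$

These follow by differentiating the KL chain rule. We write $\mathrm{Var}(G)=\mathbb E\|G-\mathbb EG\|^2$ and $\mathrm{sd}(G)=\sqrt{\mathrm{Var}(G)}$. The notation $f\asymp g$ means that $f/g$ lies between two positive absolute constants. The notation $f\sim g$ means that $f/g\to1$ as $T\to\infty$ with the class parameters fixed.

**Definition 1** (Regular pair). The class $\mathcal O_T(R,\sigma)$ consists of all pairs, on any finite vocabulary and in any finite dimension, with $|r_t|\le R$ and $\mathbb E[\|s_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$ for all $t$.

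These are the finite-vocabulary OPD pairs that satisfy Definition 1 of Anonymous (2026). Define

$$\kappa_R=R\tanh\frac R2,\qquad \nu_R^2=\max_{0<x\le R}\,(R+x)^2\,\frac{(e^x-1)(1-e^{-R})}{(e^x-e^{-R})^2}. \tag{3}$$

We measure the diagonal, future and past parts of a credit matrix by

$$\mathrm{dg}(A)=\sum_t|A_{tt}|,\qquad \mathrm{fut}(A)=\sum_u\Big(\sum_{t<u}A_{tu}^2\Big)^{1/2},\qquad \mathrm{past}(A)=\max_{z\in[0,1]^T}\Big(\sum_t\Big(\sum_{u<t}A_{tu}z_u\Big)^2\Big)^{1/2},$$

and combine them as

$$\Phi_R(A)=R\big[\mathrm{dg}(A)+\|A\|_F\big]+\kappa_R\big[\mathrm{fut}(A)+\mathrm{past}(A)\big]. \tag{4}$$

**Proposition 2** (Local moments and a bound for every rule). *Every pair in $\mathcal O_T(R,\sigma)$ satisfies*

$$0\le m_u\le\kappa_R,\qquad \mathbb E[\eta_u^2\mid\mathcal F_{u-1}]\le\nu_R^2\le R^2,\qquad \|\mu_u\|\le\nu_R\sigma,\qquad \|G_A\|_{L_2}\le\sqrt2\,\sigma\,\Phi_R(A).$$

*Each of the values $\kappa_R$ and $\nu_R^2$ is attained by a binary pair.*

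The bound on $m_u$ is a known reverse Pinsker inequality (see Binette, 2018).

**Definition 3** (Bounded binary class; Anonymous, 2026). For $c\in(0,1/2)$ and $R,S>0$, the class $\mathcal C_T(c,R,S)$ consists of binary pairs whose conditional probabilities all lie in $[c,1-c]$, with $|r_t|\le R$ and $\|s_t\|\le S$.

The effective feedback bound on this class is

$$\ell=\min\Big\{R,\ \log\frac{1-c}{c}\Big\},\qquad\text{so that}\qquad \mathcal C_T(c,R,S)\subset\mathcal O_T(\ell,S).$$

Let $V_A$ be the supremum of $\mathrm{Var}(G_A)$ over $\mathcal C_T(c,R,S)$. For the rules in (1), write $V_{\rm tok}(T)$, $V_{\rm full}(T)$ and $V_{\rm rtg}(T)$.

## 4 Sharp Horizon Rates and Constants

The bound in Proposition 2 is tight on the binary class, uniformly in the rule and in all class parameters.

**Theorem 4** (Sharp variance of every credit rule). *For all $c,R,S,T$ and every matrix with $|A_{11}|\le\sum_{t\ge2}|A_{tt}|$,*

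$$\frac1{62}\,S\,\Phi_\ell(A)\le\sqrt{V_A}\le\sqrt2\,S\,\Phi_\ell(A). \tag{5}$$

*The lower bound uses one shared scalar parameter. In particular, for $T\ge2$,*

$$V_{\rm tok}(T)\asymp S^2\ell^2T^2,\qquad V_{\rm full}(T)\asymp V_{\rm rtg}(T)\asymp S^2\big(\ell^2T^2+\kappa_\ell^2T^3\big). \tag{6}$$

*For the discounted rule $A_{tu}=\gamma^{u-t}\mathbf 1\{t\le u\}$, uniformly in $\gamma\in[0,1]$ and $T\ge2$,*

$$V_A\asymp S^2T^2\Big(\ell^2+\kappa_\ell^2\sum_{j=1}^{T-1}\gamma^{2j}\Big). \tag{7}$$

The condition on $A_{11}$ holds whenever the diagonal is constant and $T\ge2$. It arises because the first position has no random prefix. Appendix C.1 treats the remaining matrices.

Fixing $(c,R,S)$ in (6) recovers the rates of Anonymous (2026, Theorem 4). For $\ell\le1$, the sequence variance has order $S^2(\ell^2T^2+\ell^4T^3)$. Thus the quartic gap dependence of the earlier cubic lower bounds is the correct one. The three rules have worst-case variances of the same order until $T$ reaches order $\ell^{-2}$.

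We next compute leading constants. Let $\overline V_e(T)$ be the supremum of $\mathrm{Var}(g_e)$ over $\mathcal O_T(R,\sigma)$. The RTG constant is defined by an extremal problem with no model parameters:

$$\beta_T=\sup\Big\|\sum_{u=1}^Tv_uW_u\Big\|_{L_2}. \tag{8}$$

The supremum is over finite filtered probability spaces with trivial initial $\sigma$-field, adapted weights $v_u\in[0,1]$, and Euclidean martingales $W$ with $W_0=0$ whose increments have conditional second moment at most one.

**Theorem 5** (Exact leading constants). *The limit $\rho=\lim_T\beta_T^2/T^3$ exists, and $1/3<\rho\le e/2-1$. For all $R,\sigma>0$,*

$$\overline V_{\rm tok}(T)\sim\nu_R^2\sigma^2T^2,\qquad \overline V_{\rm full}(T)\sim\kappa_R^2\sigma^2T^3,\qquad \overline V_{\rm rtg}(T)\sim\rho\,\kappa_R^2\sigma^2T^3. \tag{9}$$

A teacher with maximal local KL at every prefix is asymptotically worst for full-return. For RTG it gives only the coefficient $1/3$. Since $\rho>1/3$, a teacher can increase RTG variance by agreeing with the student at selected prefixes. Appendices C and D contain the proofs.

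## 5 Limits of Variance Reduction

We now allow arbitrary procedures. A procedure knows the student and the class parameters, has unlimited computation, and makes at most $n$ **teacher calls**. A call follows one length-$T$ path and reveals the teacher's entire next-token law at every prefix on it. Each token may be chosen at random, using everything seen so far. This covers student rollouts, teacher rollouts and off-policy queries.

For a class $\mathcal P$ and a target $e\in\{\rm tok,seq\}$, define

$$\mathcal R_e(\mathcal P,n)=\sup_\pi\ \inf_{\hat g}\ \sup_{q:\,(\pi,q)\in\mathcal P}\mathbb E\|\hat g-\nabla J_e\|^2 .$$

Define $\mathcal R_e^{\rm unb}$ in the same way, with $\hat g$ required to be unbiased for every such $q$.

### 5.1 The minimax estimator

Subtracting half the largest local KL from each future feedback term gives the unbiased **midpoint estimator**

$$g_{\rm mid}=g_{\rm rtg}-\frac{\kappa_R}2\sum_{t=1}^T(T-t)s_t. \tag{10}$$

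**Theorem 6** (Exact minimax risk). *Fix $R,\sigma>0$, and let $n=n(T)\ge1$ satisfy $\log n=o(T)$. For $\mathcal P=\mathcal O_T(R,\sigma)$,*

$$\mathcal R_{\rm seq}(\mathcal P,n)\sim\frac{\kappa_R^2\sigma^2T^3}{9(1+\sqrt n)^2},\qquad \mathcal R^{\rm unb}_{\rm seq}(\mathcal P,n)\sim\frac{\kappa_R^2\sigma^2T^3}{9n}. \tag{11}$$

*These risks are attained by summing $n$ independent copies of $g_{\rm mid}$ and dividing by $n+\sqrt n$ and by $n$, respectively.*

*On the subclass with $d=1$ and $|s_t|\le\sigma$, both formulas hold with $1/9$ replaced by $2/(9\pi)$. All lower bounds use four symbols and one shared scalar parameter.*

On $\mathcal O_T(R,\sigma)$, the worst-case variance of full-return is therefore asymptotically nine times that of the best unbiased estimator. For RTG the factor is $9\rho\in(3,3.24)$. Learned critics, adaptive queries and full-vocabulary sums cannot improve the constant attained by (10).

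On the binary class we obtain nonasymptotic rates, including exponentially large budgets.

**Theorem 7** (Minimax rates on the binary class). *For $\mathcal P=\mathcal C_T(c,R,S)$ and $1\le n\le2^{T-2}$,*

$$\mathcal R_{\rm tok}(\mathcal P,n)\asymp\frac{S^2\ell^2\,(T-\log_2n)^2}{n},\qquad \mathcal R_{\rm seq}(\mathcal P,n)\asymp\frac{S^2(\ell^2+\kappa_\ell^2T)\,(T-\log_2n)^2}{n}. \tag{12}$$

*The same holds for $\mathcal R^{\rm unb}$. The lower bounds hold for the uniform student on $\{-1,1\}$ with $s_t=SY_t$.*

By (6), plain averaging is minimax optimal up to absolute constants whenever $n\le2^{T/2}$ and $T\ge4$. The range of budgets is complete up to a factor of two, since $2^{T-1}$ calls reveal the entire teacher.

### 5.2 What prefix controls can remove

A prefix control subtracts $\sum_tb_ts_t$, where $b_t$ is an $\mathcal F_{t-1}$-measurable scalar. Anonymous (2026) proves a cubic barrier for deterministic $b_t$ (Theorem 22) and zero oracle variance for nondegenerate scalar binary pairs (Corollary 21). With four symbols, the barrier applies to all prefix controls, even those chosen with full knowledge of the teacher.

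**Corollary 8** (Oracle controls). *For $e\in\{\rm full,rtg\}$,*

$$\sup_{\mathcal O_T(R,\sigma)}\ \inf_b\ \mathrm{Var}\Big(g_e-\sum_tb_ts_t\Big)\sim\frac{\kappa_R^2\sigma^2T^3}{9}.$$

*The lower bound uses four symbols and $d=1$.*

In the scalar binary case the oracle succeeds, but approximating it is expensive. Fix the uniform student of Theorem 7. A learner makes $n$ auxiliary calls and then chooses prefix coefficients $\hat b_t$ on a fresh rollout. It may also use the teacher's conditionals along the current prefix. Let $V_{\rm learn}(T,n)$ be the infimum over learners of the supremum over admissible teachers of $\mathrm{Var}(g_{\rm rtg}-\sum_t\hat b_ts_t)$, including the auxiliary randomness.

**Corollary 9** (Cost of learning a control). *For fixed $(c,R,S)$, uniformly in $1\le n\le2^{T-3}$,*

$$V_{\rm learn}(T,n)=\Theta\big(T\,(T-\log_2n)^2\big).$$

*Hence the variance is $O(T^2)$ if and only if $n\ge2^{T-O(\sqrt T)}$.*

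This gives the worst-case cost of meeting the quadratic error criterion in Anonymous (2026, Corollary 7). Appendix E proves the results of this section.

## 6 Conclusion

For a black-box teacher, no procedure with a subexponential budget avoids cubic worst-case error in the sequence gradient. Under a score energy bound, its exact coefficient is set by the range of the local KL, and subtracting the midpoint of that range is asymptotically optimal. On the bounded binary class, one formula gives the order of the variance for all linear credit rules.

Two questions about constants remain. We characterize $\rho$ and bound it within 8%, but have no closed form for it. On the binary class, Theorems 4 and 7 are sharp only up to absolute factors. All results are worst-case statements, so learned controls may still help for structured teachers.

# A Proof Architecture

The upper bounds replace each estimator by a leading term that depends on predictable quantities. The lower bounds use two families of pairs in which those quantities can be prescribed. Throughout, $\mathrm{sd}$ is a seminorm bounded by the $L_2$ norm, and $\mathrm{sd}(G)\ge|\mathbb E[GX]|$ for scalar $G$ and any fair sign $X$.

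## A.1 Leading terms

Martingale differences are orthogonal. Hence, for predictable scalars $c_t$ and predictable vectors $C_u$,

$$\mathbb E\Big\|\sum_tc_ts_t\Big\|^2\le\sigma^2\sum_t\mathbb Ec_t^2,\qquad \mathbb E\Big\|\sum_u\eta_uC_u\Big\|^2\le R^2\sum_u\mathbb E\|C_u\|^2. \tag{13}$$

In particular, $\|M_u\|_{L_2}\le\sigma\sqrt u$. The token and RTG parts of the next lemma are versions of Theorems 8 and 23 of Anonymous (2026).

**Lemma 10** (Leading terms). *Every pair in $\mathcal O_T(R,\sigma)$ satisfies*

$$\Big\|g_{\rm tok}-\sum_u\mu_u\Big\|_{L_2}\le R\sigma\sqrt T,\qquad \Big\|g_{\rm rtg}-\sum_um_uM_{u-1}\Big\|_{L_2}\le2R\sigma T,\qquad \Big\|g_{\rm full}-\Big(\sum_um_u\Big)M_T\Big\|_{L_2}\le4R\sigma T.$$

*Proof.* The first difference is a sum of $T$ martingale differences, each with second moment at most $R^2\sigma^2$. The other two differences are

$$\sum_ur_us_u+\sum_u\eta_uM_{u-1}\qquad\text{and}\qquad\sum_u\eta_us_u+\sum_u\eta_uM_{u-1}+\sum_t\Big(\sum_{u<t}\eta_u\Big)s_t .$$

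Since $|r_u|\le R$ and $|\eta_u|\le2R$, the two diagonal sums have norms at most $R\sigma T$ and $2R\sigma T$. By (13), each remaining sum has norm at most $R\sigma T/\sqrt2$. □

## A.2 The tilt family

Let the student generate independent fair signs $X_t$, with scores $s_t=S\epsilon_tX_t$. Let the teacher be $q(x\mid H_u)\propto e^{\delta\zeta_ux}$. Here $\epsilon_t,\zeta_u\in\{-1,0,1\}$ are predictable, and we set $\delta=\ell/2$ and $a=\log\cosh\delta$. Then

$$r_u=a|\zeta_u|-\delta\zeta_uX_u,\qquad \kappa_\ell/4\le a\le\delta. \tag{14}$$

The lower bound on $a$ follows from concavity: $a=\int_0^\delta\tanh x\,dx\ge\frac\delta2\tanh\delta$. Teacher probabilities are at least $1/(1+e^{\ell})\ge c$, and $|r_u|\le\ell\le R$. Every such pair therefore belongs to $\mathcal C_T(c,R,S)$.

## A.3 The product family

Let each token be a pair $(X_t,B_t)$ whose coordinates are conditionally independent under both models. The teacher copies the student's law of $X_t$, and the score depends only on the prefix and $X_t$. The sign $B_t$ equals $1$ with probability $p=e^R/(1+e^R)$ under the student, and with a predictable probability $p'\in[1-p,p]$ under the teacher.

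Then $|r_t|\le R$. As $p'$ moves from $p$ to $1-p$, the local KL moves continuously from $0$ to $R(2p-1)=\kappa_R$. Thus $(m_u)$ can be any predictable process with values in $[0,\kappa_R]$. Conditional independence gives $\mu_u=0$.

# B Universal Upper Bounds

*Proof of Proposition 2.* Fix a prefix. Under the student, $z=e^{-r_u}$ has mean one and lies in $I=[e^{-R},e^R]$. The convex function $-\log z$ lies below its chord on $I$, whose value at $1$ is $\kappa_R$. Together with Jensen's inequality, this gives $0\le m_u\le\kappa_R$. The sign $B_t$ of Appendix A.3 attains the upper value.

Next, let $\lambda$ maximize $\mathrm{Var}(\log z)$ among laws on $I$ with mean one. A maximizer exists by weak compactness. Put $\bar l=\int\log z\,d\lambda$ and $f(z)=(\log z-\bar l)^2$.

For another feasible law $\lambda'$, the variance under $\lambda_\varepsilon=(1-\varepsilon)\lambda+\varepsilon\lambda'$ is $\int f\,d\lambda_\varepsilon-O(\varepsilon^2)$. Hence $\lambda$ also maximizes $\int f$ among feasible laws. The concave envelope of $f$ has a supporting line $\phi\ge f$ at the interior point $1$, and $\lambda$ is supported on $\{f=\phi\}$.

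The derivative $f''(z)=2(1+\bar l-\log z)/z^2$ is positive below $z_0=e^{1+\bar l}$ and negative above it. No interior point of $I$ below $z_0$ can be a contact point. On $I\cap[z_0,\infty)$, the function $\phi-f$ is nonnegative and strictly convex, so it has at most one zero. There is therefore at most one contact point other than $e^{-R}$.

The maximal variance is positive and the mean is one, so $\lambda$ is supported on $\{e^{-R},e^x\}$ for some $x\in(0,R]$. Its mass at $e^{-R}$ is $(e^x-1)/(e^x-e^{-R})$, which gives the variance in (3). The binary pair with student masses $\lambda(z)$ and teacher masses $z\lambda(z)$ attains it. Conditional Cauchy–Schwarz applied to $\mu_u=\mathbb E[\eta_us_u\mid\mathcal F_{u-1}]$ gives $\|\mu_u\|\le\nu_R\sigma$.

Finally, put $C_u=\sum_{t<u}A_{tu}s_t$ and write

$$G_A=\sum_tA_{tt}r_ts_t+\sum_um_uC_u+\sum_t\Big(\sum_{u<t}A_{tu}m_u\Big)s_t+\sum_u\eta_uC_u+\sum_t\Big(\sum_{u<t}A_{tu}\eta_u\Big)s_t .$$

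By the triangle inequality and (13), the five $L_2$ norms are at most

$$R\sigma\,\mathrm{dg}(A),\quad\kappa_R\sigma\,\mathrm{fut}(A),\quad\kappa_R\sigma\,\mathrm{past}(A),\quad R\sigma\Big(\sum_{t<u}A_{tu}^2\Big)^{1/2},\quad R\sigma\Big(\sum_{u<t}A_{tu}^2\Big)^{1/2}.$$

The third bound uses $(m_u/\kappa_R)_u\in[0,1]^T$ on every path. The last two bounds sum to at most $\sqrt2R\sigma\|A\|_F$. □

# C Lower-Bound Constructions for Credit Rules

## C.1 Every credit matrix

*Proof of Theorem 4.* The upper bound is Proposition 2 applied to $\mathcal O_T(\ell,S)$. For the lower bound, put $\Sigma=\sqrt{V_A}/S$. In the tilt family, $G_A=S(aF-\delta K)$, where

$$F=\sum_{t,u}A_{tu}|\zeta_u|\,\epsilon_tX_t,\qquad K=\sum_{t,u}A_{tu}\zeta_uX_u\,\epsilon_tX_t .$$

Replacing $\zeta$ by $-\zeta$ preserves $F$ and the rollout law, and changes the sign of $K$. Thus $\mathrm{sd}(aF\pm\delta K)\le\Sigma$. Taking the half-sum and half-difference and using (14), we obtain for all predictable $\epsilon,\zeta$

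$$\kappa_\ell\,\mathrm{sd}(F)\le4\Sigma,\qquad\ell\,\mathrm{sd}(K)\le2\Sigma. \tag{15}$$

**Diagonal.** Take $\epsilon_1=\zeta_1=0$. For $t\ge2$, take $\epsilon_t=1$ and $\zeta_t=X_1\,\mathrm{sgn}(A_{tt})$. Then $\mathbb E[KX_1]=\sum_{t\ge2}|A_{tt}|\ge\mathrm{dg}(A)/2$. Hence $\ell\,\mathrm{dg}(A)\le4\Sigma$.

**Frobenius norm.** Take $\epsilon\equiv1$ and deterministic $\zeta\in\{-1,1\}^T$. The products $X_tX_u$ with $t<u$ are orthonormal, so

$$\mathrm{Var}(K)=\sum_{t<u}(A_{tu}\zeta_u+A_{ut}\zeta_t)^2 .$$

The average over $\zeta$ is $\sum_{t\ne u}A_{tu}^2$. Applying (15) to a maximizing $\zeta$ and adding the diagonal bound gives $\ell\|A\|_F\le6\Sigma$.

**Future part.** Let $c_u=\sum_{2\le t<u}A_{tu}X_t$. Take $\zeta_u=\mathbf 1\{c_u>0\}$, $\epsilon_1=0$, and $\epsilon_t=X_1$ for $t\ge2$. Since $\mathbb E[\zeta_uX_t]=0$ for $t\ge u$,

$$\mathbb E[FX_1]=\sum_u\mathbb Ec_u^+=\frac12\sum_u\mathbb E|c_u|\ge\frac1{2\sqrt3}\sum_u\Big(\sum_{2\le t<u}A_{tu}^2\Big)^{1/2}.$$

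The last step combines $\mathbb Ec_u^4\le3(\mathbb Ec_u^2)^2$ with Hölder's inequality $\mathbb Ec_u^2\le(\mathbb E|c_u|)^{2/3}(\mathbb Ec_u^4)^{1/3}$.

For the first row, take $\epsilon=(1,0,\dots,0)$. Let $\zeta$ indicate either the positive or the negative entries of that row, whichever have the larger absolute sum. Then $\mathrm{sd}(F)\ge\frac12\sum_u|A_{1u}|$. The two choices together give $\kappa_\ell\,\mathrm{fut}(A)\le(8\sqrt3+8)\Sigma\le22\Sigma$.

**Past part.** By convexity, some $z\in\{0,1\}^T$ attains $\mathrm{past}(A)$. With $\zeta=z$ and $\epsilon\equiv1$,

$$\mathrm{sd}(F)=\|Az\|_2\ge\mathrm{past}(A)-\mathrm{fut}(A)-\mathrm{dg}(A).$$

Since $\kappa_\ell\le\ell$, we get $\kappa_\ell\,\mathrm{past}(A)\le(4+22+4)\Sigma=30\Sigma$.

Summing the four bounds gives $\Phi_\ell(A)\le62\Sigma$, which proves (5).

For the full-return and discounted matrices, $\mathrm{dg}(A)+\|A\|_F$ lies in $[T,2T]$. A discounted matrix has $\mathrm{past}(A)=0$. With $h=\sum_{j=1}^{T-1}\gamma^{2j}$, monotonicity of the summands gives

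$$\frac{u-1}{T-1}\,h\le\sum_{t<u}A_{tu}^2\le h .$$

Hence $\mathrm{fut}(A)\asymp T\sqrt h$, proving (7). The cases $\gamma=0$ and $\gamma=1$ are token-local and RTG. Full-return has the same future part as RTG and $\mathrm{past}(A)\le T^{3/2}$. This proves (6). □

**An unrestricted first entry.** For arbitrary $A$, let $A'$ be $A$ with $A_{11}$ set to zero, and let $\tau=|A_{11}|\sqrt{V_{\rm tok}(1)}$. The triangle inequality gives $|\sqrt{V_A}-\sqrt{V_{A'}}|\le\tau$. Pairs with $r_t=0$ and $s_t=0$ for $t\ge2$ give $\tau\le\sqrt{V_A}$. Therefore

$$\sqrt{V_A}\le\tau+\sqrt{V_{A'}}\le3\sqrt{V_A},$$

and Theorem 4 applies to $A'$.

## C.2 The three leading constants

*Proof of Theorem 5.* Appendix D proves the statements about $\rho$. By Lemma 10, it suffices to compute the worst-case standard deviation of each leading term.

**Token-local.** Proposition 2 gives $\|\sum_u\mu_u\|\le\nu_R\sigma T$. For the lower bound, start with a fair sign $X_1$ and $r_1=s_1=0$. At later positions use the binary pair attaining $\nu_R^2$, with $s_u=\sigma X_1\eta_u/\nu_R$. Then $\sum_u\mu_u=(T-1)\nu_R\sigma X_1$.

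**Full-return.** We have $\|(\sum_um_u)M_T\|_{L_2}\le\kappa_R\sigma T^{3/2}$. In the product family, take independent fair signs $X_t$, scores $s_t=\sigma X_t$, and $m_u\equiv\kappa_R$. The leading term then has mean zero and attains this bound.

**RTG.** Taking $W_u=M_u/\sigma$ and $v_u=m_{u+1}/\kappa_R$ in (8) gives $\|\sum_um_uM_{u-1}\|_{L_2}\le\kappa_R\sigma\beta_{T-1}$.

Conversely, let $(W,v)$ be admissible for $\beta_{T-2}$. Its filtration is a finite tree. By splitting branches, we may assume that every node has the same even number of children, all of positive probability.

In the product family, let $X_1$ generate an independent fair sign $\epsilon$, and let $X_{u+1}$ select the $u$th branch of this tree. Put

$$s_{u+1}=\sigma\epsilon(W_u-W_{u-1}),\qquad m_{u+2}=\kappa_Rv_u\qquad(1\le u\le T-2),$$

and set the remaining scores and local KLs to zero. The leading term is $\kappa_R\sigma\epsilon\sum_uv_uW_u$, which has mean zero. Taking the supremum gives standard deviation at least $\kappa_R\sigma\beta_{T-2}$. □

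# D The Reward-to-Go Constant

## D.1 Existence of the limit

The sequence $\beta_T$ is nondecreasing and at most $T^{3/2}$. Divide a horizon $kN$ into $N$ blocks of length $k$, and let $\bar v_j$ be the average weight in block $j$. Replacing each $W_u$ by its value at the end of its block gives

$$\Big\|\sum_{u=1}^{kN}v_uW_u-k\sum_{j=1}^N\bar v_jW_{jk}\Big\|_{L_2}\le kN\sqrt k .$$

The process $(W_{jk}/\sqrt k,\bar v_j)_j$ is admissible for $\beta_N$. Hence $\beta_{kN}\le k^{3/2}(\beta_N+N)$. Taking $k=\lceil T/N\rceil$ yields

$$\limsup_T\frac{\beta_T}{T^{3/2}}\le\frac{\beta_N}{N^{3/2}}+\frac1{\sqrt N}.$$

Taking the lower limit in $N$ proves convergence.

## D.2 Upper bound

For admissible $(W,v)$, put $Z=\sum_uv_uW_u$ and let $(Z_u)$ be its Doob martingale. Set $Q_u=\mathbb E\|Z_u\|^2$ and $w_u=\sqrt{Q_u-Q_{u-1}}$. Orthogonality of increments and Cauchy–Schwarz give

$$\mathbb E\langle Z_u,W_u\rangle\le\sum_{j=1}^uw_j,\qquad\mathbb E|\langle Z_u,W_u\rangle|\le\sqrt{uQ_u}.$$

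We have $Q_T=\sum_u\mathbb E[v_u\langle Z_u,W_u\rangle]$, and $2vx\le x+|x|$ for $v\in[0,1]$. Therefore

$$2Q_T\le\sum_{u=1}^T(T-u+1)w_u+\sum_{u=1}^T\sqrt{uQ_u}. \tag{16}$$

Let $y_u=e^{u/T-1}$ and $d_u=y_u-y_{u-1}\ge y_{u-1}/T$. Then $\sqrt{uQ_u}\le d_uQ_u+u/(4d_u)$, and summation by parts gives

$$\sum_{u=1}^Td_uQ_u=Q_T-y_0Q_0-\sum_{u=1}^Ty_{u-1}w_u^2 .$$

Substituting in (16) and maximizing over each $w_u$, we obtain

$$Q_T\le\sum_{u=1}^T\Big[(T-u+1)w_u-y_{u-1}w_u^2+\frac u{4d_u}\Big]\le\frac14\sum_{u=1}^T\frac{(T-u+1)^2+uT}{y_{u-1}} .$$

Dividing by $T^3$ and passing to the Riemann integral gives

$$\rho\le\frac14\int_0^1\big[(1-t)^2+t\big]e^{1-t}\,dt=\frac e2-1 .$$

## D.3 Strict lower bound

Let $T=2k$ and let $W$ be a simple random walk. Put $I_k=\sum_{u\le k}W_u$. Use $v_u=1$ in the first half. At time $k$, choose between using $v_u=0$ and using $v_u=1$ throughout the second half. The conditional second moments of $\sum_uv_uW_u$ under these choices are

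$$I_k^2\qquad\text{and}\qquad(I_k+kW_k)^2+\sum_{j\le k}j^2 .$$

Always making the second choice gives $\sum_{j\le T}j^2\ge T^3/3$. Choosing the larger conditional moment gives

$$\beta_T^2\ge\frac{T^3}3+\mathbb E\Big[I_k^2-(I_k+kW_k)^2-\sum_{j\le k}j^2\Big]^+ .$$

By the central limit theorem, $(I_k/k^{3/2},W_k/k^{1/2})$ converges in law to a centered Gaussian pair $(x,w)$ with variances $1/3$ and $1$ and covariance $1/2$. This pair has a positive density on $\mathbb R^2$. By Fatou's lemma, the last expectation divided by $k^3$ has lower limit at least $\mathbb E[x^2-(x+w)^2-1/3]^+>0$. Hence $\rho>1/3$. □

# E Proofs for Minimax Risk and Prefix Controls

In this appendix $\mathrm{sgn}(0)=1$.

## E.1 Reading hidden signs

The next lemma adapts the binomial calculation of Hodges & Lehmann (1950).

**Lemma 11** (Hidden signs). *Let $N>n\ge1$, and let $\psi(\xi)=\psi_0+\sum_{j=1}^Nw_j\xi_j$ for $\xi\in\{-1,1\}^N$, where $w_j\ge0$. Let $\underline w$ be the sum of the $N-n$ smallest weights. Every randomized procedure that adaptively reads at most $n$ coordinates satisfies*

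$$\max_\xi\mathbb E\big(\hat\psi-\psi(\xi)\big)^2\ge\frac{\underline w^2}{(1+\sqrt n)^2}.$$

*Proof.* For independent copies $g_1,\dots,g_n$ of a square-integrable vector $g$, the bias–variance decomposition gives

$$\mathbb E\Big\|\frac{\sum_ig_i}{n+\sqrt n}-\mathbb Eg\Big\|^2=\frac{n\mathrm{Var}(g)+n\|\mathbb Eg\|^2}{(n+\sqrt n)^2}=\frac{\mathbb E\|g\|^2}{(1+\sqrt n)^2}. \tag{17}$$

Draw $(1+\vartheta)/2$ from $\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$. Given $\vartheta$, let the $\xi_j$ be independent signs with mean $\vartheta$. To bound the Bayes risk from below, we may fix the procedure's random seed and let it read exactly $n$ distinct coordinates.

The answer sequence $x\in\{-1,1\}^n$ then determines which coordinates were read. Observing $x$ is the event that those coordinates take the stated values. Given $\vartheta$, the answers are therefore independent signs with mean $\vartheta$. Given $(\vartheta,x)$, the unread coordinates still have that law.

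The posterior mean of $\vartheta$ is $\sum_ix_i/(n+\sqrt n)$. Applying (17) conditionally on $\vartheta$ gives $\mathbb E\,\mathrm{Var}(\vartheta\mid x)=(1+\sqrt n)^{-2}$. For fixed $x$, the function $\mathbb E[\psi\mid x,\vartheta]$ is affine in $\vartheta$, and its slope is the total unread weight, which is at least $\underline w$. The Bayes risk is thus at least

$$\mathbb E\,\mathrm{Var}(\psi\mid x)\ge\underline w^2\,\mathbb E\,\mathrm{Var}(\vartheta\mid x)=\frac{\underline w^2}{(1+\sqrt n)^2}.\qquad\square$$

## E.2 Exact minimax risk

*Proof of Theorem 6.* Write $\kappa=\kappa_R$.

**Upper bound.** Since $\sum_t(T-t)s_t=\sum_uM_{u-1}$ and $|m_u-\kappa/2|\le\kappa/2$, Lemma 10 gives

$$\|g_{\rm mid}\|_{L_2}\le\frac{\kappa\sigma}2\sum_{u=0}^{T-1}\sqrt u+2R\sigma T\le\frac{\kappa\sigma}3T^{3/2}+2R\sigma T. \tag{18}$$

Identity (17) and ordinary averaging give the two upper bounds in (11).

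**Upper bound for bounded scalar scores.** For a prefix $h$ of length less than $T$, let $P(h)$ be its student probability and $M(h)$ its accumulated score. Let $m(h)$ and $\mu(h)$ be the local moments at $h$. By (2) and $\mathbb EM_u=0$,

$$\nabla J_{\rm seq}=\sum_hP(h)\phi(h),\qquad\phi(h)=\Big(m(h)-\frac\kappa2\Big)M(h)+\mu(h).$$

The envelope $w(h)=\kappa|M(h)|/2+R\sigma$ bounds $|\phi(h)|$ and does not depend on the teacher. Put $\Lambda=\sum_hP(h)w(h)$. Draw $h$ with probability $P(h)w(h)/\Lambda$, make one call through $h$, and return $\Lambda\phi(h)/w(h)$. This estimator is unbiased and bounded in magnitude by $\Lambda$.

For convex $f$, the chord bound on $[-\sigma,\sigma]$ gives

$$\mathbb E[f(M_t)\mid\mathcal F_{t-1}]\le\tfrac12\big[f(M_{t-1}+\sigma)+f(M_{t-1}-\sigma)\big].$$

The right side is convex in $M_{t-1}$. Iteration gives $\mathbb E|M_u|\le\sigma\mathbb E|W_u|$ for a simple random walk $W$. Since $\mathbb E|W_u|/\sqrt u\to\sqrt{2/\pi}$,

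$$\Lambda\le(1+o(1))\,\frac{\kappa\sigma}3\sqrt{\frac2\pi}\;T^{3/2},$$

uniformly over students. Identity (17) and averaging give the upper bounds with constant $2/(9\pi)$.

**Lower bound.** Let $k=\lceil\log_2(nT)\rceil=o(T)$ and $N=2^k$. Use the product family with $X_t\in\{-1,1\}$, except that $B_1,\dots,B_k$ are fair signs under both models. Call $j=(B_1,\dots,B_k)$ the *address* of a path.

Let the $X$-coordinates generate, independently of the $B$-coordinates, a scalar martingale $W$ with $W_0=0$ and unit conditional increment variance. Choose the scores so that $M_u=\sigma W_u$. For $\xi\in\{-1,1\}^N$, define the teacher after position $k$ by

$$m_u=\kappa\,\mathbf 1\{\mathrm{sgn}(W_{u-1})=\xi_j\},\qquad\text{so that}\qquad m_uM_{u-1}=\frac{\kappa\sigma}2\big(W_{u-1}+\xi_j|W_{u-1}|\big).$$

The address is uniform and independent of $W$, and $\mu_u=0$. Thus (2) gives

$$\nabla J_{\rm seq}=\frac\Delta N\sum_j\xi_j,\qquad\Delta=\frac{\kappa\sigma}2\sum_{u=k}^{T-1}\mathbb E|W_u|. \tag{19}$$

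The first $k$ teacher conditionals do not depend on $\xi$, and the later ones on a path depend only on $\xi_j$. A call can therefore be simulated by reading one coordinate. Since $n/N\le1/T$, Lemma 11 gives

$$\mathcal R_{\rm seq}\ge\frac{(1-1/T)^2\Delta^2}{(1+\sqrt n)^2}.$$

For bounded scores, take $W$ to be a simple random walk. Then $\Delta^2\sim\frac2{9\pi}\kappa^2\sigma^2T^3$.

For $\mathcal O_T(R,\sigma)$, take $W_t=\sqrt t\,X_t$, where $X_1$ is fair and

$$\Pr(X_t=X_{t-1}\mid\mathcal F_{t-1})=\tfrac12\big(1+\sqrt{1-1/t}\,\big)\qquad(t\ge2).$$

Both outcomes have positive probability, and $\mathbb E[W_t\mid\mathcal F_{t-1}]=W_{t-1}$. The conditional increment variance is $t-(t-1)=1$. Since $|W_u|=\sqrt u$, we get $\Delta^2\sim\frac19\kappa^2\sigma^2T^3$.

**Unbiased procedures.** Averaging $T$ independent runs of an unbiased procedure divides its risk by $T$. Hence $\mathcal R^{\rm unb}_{\rm seq}(\mathcal P,n)\ge T\,\mathcal R_{\rm seq}(\mathcal P,nT)$ for either class. We have $\log(nT)=o(T)$ and $T/(1+\sqrt{nT})^2\sim1/n$, so the preceding lower bounds complete the proof. □

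## E.3 The binary class

*Proof of Theorem 7.* Put $D=T-\log_2n\ge2$.

**Upper bound.** Let $i=\lfloor\log_2n\rfloor$. If $i\ge1$, use $2^{i-1}\le n/2$ calls to reveal all teacher conditionals at positions $1,\dots,i$. Compute the terms $u\le i$ of (2) exactly.

Use the remaining calls, at least $n/2$ of them, for independent student rollouts. Average $\sum_{u>i}(m_uM_{u-1}+\mu_u)$ over these rollouts, as in the Rao–Blackwellized estimator of Amini et al. (2025). The result is unbiased, with squared error at most

$$\frac2nS^2(T-i)^2\big(\kappa_\ell\sqrt T+\ell\big)^2 .$$

For the token target, omit $m_uM_{u-1}$ and the term $\kappa_\ell\sqrt T$. Since $T-i\le D+1\le3D/2$, both upper bounds follow.

**Lower bound.** Let $k=\lceil\log_2n\rceil+1$ and $N=2^k\ge2n$. Then $T-k\ge\max\{1,D-2\}\ge D/3$.

Use the tilt family with $\epsilon\equiv1$, address $j=(X_1,\dots,X_k)$, and $W_u=\sum_{t\le u}X_t$. Set $\zeta_u=0$ for $u\le k$, and set $\zeta_u=-\xi_j\mathbf 1\{\mathrm{sgn}(W_{u-1})=\xi_j\}$ for $u>k$. Each call again reads one coordinate of $\xi$. By (14), for $u>k$,

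$$\mu_u=\frac{S\delta}2\big(\xi_j+\mathrm{sgn}(W_{u-1})\big),\qquad m_uM_{u-1}=\frac{Sa}2\big(W_{u-1}+\xi_j|W_{u-1}|\big).$$

Both gradients therefore have the form required by Lemma 11. Fix any $N-n$ addresses, and let $E$ be the event that the rollout has one of them. Then $\Pr(E)\ge1/2$. The total weights of these addresses for the token and sequence targets are, respectively,

$$\frac S2\sum_{u>k}\delta\Pr(E)\qquad\text{and}\qquad\frac S2\sum_{u>k}\mathbb E\big[(a|W_{u-1}|+\delta)\mathbf 1_E\big]. \tag{20}$$

Both are at least $S\delta(T-k)/4$.

The standard central binomial estimate bounds each atom of $W_{u-1}$ by $u^{-1/2}$. The support has spacing two, so $\Pr(|W_{u-1}|+1\le y)\le y/\sqrt u$ for $y\ge0$. Hence

$$\mathbb E\big[(|W_{u-1}|+1)\mathbf 1_E\big]\ge\int_0^\infty\Big(\frac12-\frac y{\sqrt u}\Big)^+dy=\frac{\sqrt u}8 .$$

Also $\delta\ge a$ and $\sum_{u>k}\sqrt u\ge\frac23(T-k)\sqrt T$. The sequence weight in (20) is therefore at least $Sa(T-k)\sqrt T/24$ as well.

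Apply Lemma 11 with $(1+\sqrt n)^2\le4n$, $\delta=\ell/2$ and $a\ge\kappa_\ell/4$. This proves both lower bounds. □

## E.4 Prefix controls

*Proof of Corollary 8.* Full-return and RTG differ by the prefix control $b_t=\sum_{u<t}r_u$, so the two infima agree. The upper bound follows from (18).

For the lower bound, use the construction of Appendix E.2 with $k=1$, $\xi_j=j$ and $W_t=\sqrt t\,X_t$. Every prefix control satisfies $\mathbb E[B_1b_ts_t]=0$. For $t\ge2$ this is conditional centering, and for $t=1$ it is independence of $B_1$ and $X_1$. Since $r_1=0$,

$$\mathbb E\Big[B_1\Big(g_{\rm rtg}-\sum_tb_ts_t\Big)\Big]=\sum_{u\ge2}\mathbb E[B_1m_uM_{u-1}]=\frac{\kappa_R\sigma}2\sum_{u=1}^{T-1}\sqrt u\sim\frac{\kappa_R\sigma}3T^{3/2}.$$

As $B_1$ is a fair sign, this bounds the standard deviation from below for every $b$. □

*Proof of Corollary 9.* Run a learner with $n$ auxiliary calls, and then average its controlled estimator over $n$ fresh rollouts. Given the auxiliary data, these estimates are independent and unbiased. The procedure uses $2n$ calls, and its squared error is the learner's variance divided by $n$. Theorem 7 with budget $2n$ gives

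$$V_{\rm learn}(T,n)=\Omega\big(T\,(T-1-\log_2n)^2\big).$$

This is the claimed lower bound, because $T-\log_2n\ge3$.

For the upper bound, let $i=\lfloor\log_2n\rfloor$ and reveal the teacher at positions $1,\dots,i$. Then $G=\sum_{u\le i}r_uM_u$ is a known function of the first $i$ tokens. As in Anonymous (2026, Corollary 21), each Doob increment of $G$ is a centered function of one fair sign. It therefore equals $\hat b_ts_t$ for a computable predictable $\hat b_t$. Subtracting this control from $g_{\rm rtg}$ leaves $\mathbb EG+\sum_{u>i}r_uM_u$, whose variance is at most $\ell^2S^2T(T-i)^2$. □
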